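# Sharp Threshold-Dependent Generalization Bounds for Subspace Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $d$-dimensional projection in a Hilbert space classifies pairs of points as similar or dissimilar by comparing their projected distance to a threshold $c$. The known guarantees at margin $\gamma$ are governed by the complexity $d/\gamma^2$. We show that the correct complexity is $d\,c^2(1-c^2)^2/\gamma^2$, which can be as small as $d/\gamma$ for low thresholds and $d$ for high ones. Our bound gives fast rates when the empirical margin error is small. For $\gamma\le\min\{c^2,(1-c^2)/3\}$ it is optimal up to a universal constant, jointly in the dimension, threshold, margin, empirical error, sample size and confidence. The proof treats squared distances as variances of Gaussian vectors.

## 1 Introduction

A good representation allows a new category to be recognized from one example, by accepting everything that lies close enough to it. Subspace selection seeks such a representation among the $d$-dimensional projections of a kernel-induced Hilbert space, using pairs of points marked as similar or dissimilar. We determine how many pairs are needed before the training error of a projection can be trusted.

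Maurer [16] observed that squared projected distances are linear functionals on a space of Hilbert-Schmidt operators. He deduced an estimation error of order $\sqrt{d/(\gamma^2m)}$ for $m$ pairs and margin $\gamma$. Later work treats other regularizers and other kinds of comparisons ([17], [5], [20], [10], [19]). The strongest guarantee we know for his problem comes from combining his embedding with the optimal halfspace bound of Larsen and Schalburg [13]. This gives fast rates, but the complexity is still $d/\gamma^2$.

The embedding discards two facts. A projection is positive, and its complement measures the distance to a low-dimensional subspace. We show that the first fact saves a factor $c^2$, that the second saves a factor $(1-c^2)^2$, and that nothing further can be saved.

Several ingredients come from earlier work. Gaussian posteriors are standard in margin analysis [18]. The idea of combining a smoothed loss, tuned to the empirical error, with a contraction argument is from [13], and offset Rademacher processes are from [15]. Arvanitakis et al. [1] use Gaussian projections to find the VC dimension of triplet comparisons with a relative margin on a finite set. Our treatment of high thresholds adapts determinant maximization from volumetric spanners [3], ridge leverage scores from subspace approximation [7], and the sampling lemma of Gärtner and Welzl [8]. The lower bound exploits undersampled points, as in [9].

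Section 2 fixes the model and section 3 states the results. Section 4 proves a general margin theorem, which section 5 applies to positive operators and to projections. Section 6 proves optimality.

## 2 Equivalence constraints and risk functionals

We use the model of [16]. Let $H$ be a real, separable, infinite dimensional Hilbert space and let $\mathcal X\subset H$ have diameter at most 1. An *equivalence constraint* is a triplet $\omega=(x,x',r)\in\mathcal X^2\times\{-1,1\}$, where $r=1$ indicates similarity. We write $z=x-x'$, so that $\|z\|\le1$. The sample $S=(\omega_1,\dots,\omega_m)$ is drawn from $\rho^m$, for an arbitrary probability measure $\rho$ on constraints.

Let $\mathcal P_d$ be the set of $d$-dimensional orthogonal projections, and let $f_\gamma(u)=\min\{1,\max\{0,1-u/\gamma\}\}$. For a positive Hilbert-Schmidt operator $T$ and $c>0$, the risk and the empirical margin error are

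$$R(T^{1/2},c,\rho)=\Pr\{r(c^2-\langle Tz,z\rangle)\le0\},\qquad 
\hat R_\gamma(T^{1/2},c,S)=\frac1m\sum_{i=1}^m f_\gamma\big(r_i(c^2-\langle Tz_i,z_i\rangle)\big).$$

For $P\in\mathcal P_d$ we have $P^{1/2}=P$, and we put $R(P,\rho)=\inf_{c\in(0,1)}R(P,c,\rho)$.

The letter $C$ denotes universal constants, $a\lesssim b$ means $a\le Cb$, and $[m]=\{1,\dots,m\}$. The $\sigma_i$ are independent uniform signs. All function classes are assumed to be continuously parametrized by separable metric spaces, as they are in our applications, so suprema are measurable.

We use the contraction inequality in the following form ([14], proof of Theorem 4.12; see also [4], chapter 11). Let $\Psi$ be convex and nondecreasing, let the $\varphi_i$ be 1-Lipschitz with $\varphi_i(0)=0$, and let $(s_0,\dots,s_m)$ range over a bounded set. Then

$$\mathbb E\,\Psi\Big(\sup_s\Big[s_0+\sum_i\sigma_i\varphi_i(s_i)\Big]\Big)\le\mathbb E\,\Psi\Big(\sup_s\Big[s_0+\sum_i\sigma_is_i\Big]\Big).\tag{1}$$

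For linear $\Psi$ the condition $\varphi_i(0)=0$ is unnecessary.

## 3 Threshold-dependent bounds for subspace selection

Theorem 1 of [16] states that, with probability at least $1-\delta$, every $P\in\mathcal P_d$ satisfies

$$R(P,\rho)\le\inf_{c\in(0,1)}\hat R_\gamma(P,c,S)+\frac1{\sqrt m}\left(\frac{2(\sqrt d+1)}\gamma+\sqrt{\frac{\ln(1/\delta)}2}\right).\tag{2}$$

To state our improvement we define

$$D(d,c,\gamma)=\frac{d\,(c^2+\gamma)(1-c^2+\gamma)^2}{\gamma^2},$$

$$\Delta(D,\tau,\delta)=\sqrt{\tau\,\frac{D\ln(e/\tau)+\ln(1/\delta)}m}+\frac{D\ln(e/\tau)+\ln(1/\delta)}m .$$

**Theorem 1.** *Let $\gamma\in(0,1]$ and $\delta\in(0,1)$. With probability at least $1-\delta$ the following holds simultaneously for all $d\ge1$, $P\in\mathcal P_d$, $c\in(0,1)$ and all $\tau\in(0,1]$ with $\tau\ge\hat R_\gamma(P,c,S)$:*

$$R(P,\rho)\le R(P,c,\rho)\le\hat R_\gamma(P,c,S)+C\,\Delta\big(D(d,c,\gamma),\tau,\delta\big).$$

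Write $D=D(d,c,\gamma)$. The choice $\tau=1$ gives an estimation error $C\sqrt{(D+\ln(1/\delta))/m}$. Since $D\le4d/\gamma^2$, this contains (2) up to the constant. If the empirical error vanishes and $m\ge D$, the choice $\tau=D/m$ gives $C(D\ln(em/D)+\ln(1/\delta))/m$.

The bound obtained from [13] has the same form, with $d/\gamma^2$ in place of $D$ and with the fraction of margins at most $\gamma$ in place of the smaller quantity $\hat R_\gamma$. The complexities compare as follows.

| threshold | from [16] and [13] | Theorem 1 |
|---|---|---|
| $c^2\asymp\gamma$ | $d/\gamma^2$ | $d/\gamma$ |
| $\gamma\le c^2\le1/2$ | $d/\gamma^2$ | $d\,c^2/\gamma^2$ |
| $1/2\le c^2\le1-\gamma$ | $d/\gamma^2$ | $d\,(1-c^2)^2/\gamma^2$ |
| $1-c^2\asymp\gamma$ | $d/\gamma^2$ | $d$ |

The orders agree when $c$ stays away from 0 and 1, and the next theorem shows that this is unavoidable. Similar and dissimilar pairs can both attain margin $\gamma$ only if $\gamma\le\min\{c^2,1-c^2\}$. Up to a factor 3, Theorem 1 is optimal on this whole range.

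**Theorem 2.** *Let $\mathcal X$ be the ball of radius $1/2$ about the origin. Let $d\ge1$, $c\in(0,1)$, $0<\gamma\le\min\{c^2,(1-c^2)/3\}$, $m\ge D=D(d,c,\gamma)$, $\delta\in(0,1/4]$ and $a\in[0,1]$. Put $\tau=\max\{a,D/m\}$. There is a measure $\rho$ such that, with probability at least $\delta$, some $P\in\mathcal P_d$ satisfies*

$$\hat R_\gamma(P,c,S)\le a\quad\text{and}\quad R(P,\rho)\ge\hat R_\gamma(P,c,S)+C^{-1}\min\{1,\Delta(D,\tau,\delta)\}.$$

The lower bound concerns $R(P,\rho)$, so it persists even if the threshold is readjusted with full knowledge of $\rho$.

We have not optimized $C$. For low thresholds a short separate argument gives part of the gain with explicit constants.

**Proposition 1.** *Fix $d$, $\gamma>0$ and $c_0\in(0,1)$. With probability at least $1-\delta$, for all $P\in\mathcal P_d$ and $c\in(0,c_0]$,*

$$R(P,c,\rho)\le\hat R_\gamma(P,c,S)+\frac1{\sqrt m}\left(\frac{2\sqrt{c_0^2+\gamma}\,(\sqrt{2\pi d}+c_0)}\gamma+\sqrt{\frac{\ln(1/\delta)}2}\right).$$

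For $d=18$, $c_0=0.25$ and $\gamma=0.01$, values which occur in the experiments of [16], the numerator is $5.9$, against $10.5$ in (2).

*Proof.* Put $b=\sqrt{c_0^2-c^2}\in[0,c_0]$ and $n(z)=(\|Pz\|^2+b^2)^{1/2}$. The loss $f_\gamma(r(c_0^2-n^2))$ is Lipschitz in $n$ with constant $2\sqrt{c_0^2+\gamma}/\gamma$. Let $O_P$ be an isometry from $\mathbb R^d$ onto the range of $P$, and let $(G,G_0)$ be standard Gaussian in $\mathbb R^d\times\mathbb R$. Then $n(z)=\sqrt{\pi/2}\,\mathbb E|\langle O_PG,z\rangle+G_0b|$. Applying (1) conditionally on $(G,G_0)$ gives

$$\mathbb E\sup_{P,c}\sum_i\sigma_in(z_i)\le\sqrt{\pi/2}\;\mathbb E\big(\|G\|+|G_0|c_0/2\big)\sqrt m\le\tfrac12(\sqrt{2\pi d}+c_0)\sqrt m.$$

Apply (1) once more to pass to the loss. The claim now follows from the standard bound $\frac2m\mathbb E\sup_f\sum_i\sigma_if(\omega_i)+\sqrt{\ln(1/\delta)/(2m)}$ on the estimation error of a $[0,1]$-valued class ([2], [16]). □

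## 4 Variances as large-margin classifiers

Let $(\Omega,\rho)$ be a probability space and $(v_\theta)_{\theta\in\Theta}$ a class of nonnegative functions on $\Omega$. Given $\omega_1,\dots,\omega_m$, we identify $v_\theta$ with the vector of its values and put $I_\theta=\{i:v_\theta(\omega_i)\le2\}$.

**Definition 1.** A set $V\subset[0,\infty)^m$ is *$B$-simple on* $A\subseteq[m]$ if there are probability measures $\nu_*$ and $\nu_v$, $v\in V$, on $\mathbb R^A$ such that $\mathrm{KL}(\nu_v\|\nu_*)\le B$ and the $i$-th marginal of $\nu_v$ is $N(0,1+v_i)$ for each $i\in A$.

This property passes to subsets of $A$. For high thresholds we will only have it locally, on sets described by a few sample points.

**Definition 2.** Let $q\ge1$ be an integer. The class is *$(B,q)$-regular* if for every $\omega_1,\dots,\omega_m$ there are sets $A_J\subseteq[m]$ and $\Theta_J\subseteq\Theta$, indexed by the $J\subseteq[m]$ with $|J|\le q$, such that $\{v_\theta:\theta\in\Theta_J\}$ is $B$-simple on $A_J$, and there are selections $J_\theta(E)\subseteq E$, for $\theta\in\Theta$ and $E\subseteq[m]$, such that

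1. $|J_\theta(E)|\le q$ and $\theta\in\Theta_{J_\theta(E)}$;
2. $E\cap I_\theta\subseteq A_{J_\theta(E)}$;
3. $J_\theta(E\setminus\{i\})=J_\theta(E)$ whenever $i\notin J_\theta(E)$.

A class which is always $B$-simple on $[m]$ is $(B,1)$-regular, with $J_\theta(E)=\emptyset$.

**Theorem 3.** *Let $(v_\theta)$ be $(B,q)$-regular, $y:\Omega\to\{-1,1\}$, $\alpha\in(0,1]$ and $\delta\in(0,1)$. Put*

$$u_\theta=\frac{y(1-v_\theta)}\alpha,\qquad\hat F(\theta)=\frac1m\sum_if_1(u_\theta(\omega_i)),\qquad D_0=\frac B{\alpha^2}+q.$$

*With probability at least $1-\delta$, for all $\theta$ and all $\tau\in(0,1]$ with $\tau\ge\hat F(\theta)$,*

$$\rho\{u_\theta\le0\}\le\hat F(\theta)+C\Delta(D_0,\tau,\delta).$$

The proof takes three lemmas. It uses the loss $\ell=f_{1/4}$ and a smoothed loss, defined as follows. For $\eta\in(0,1/2]$ let

$$k=k(\eta)=\lceil2048\,\alpha^{-2}\ln(2/\eta)\rceil,$$

and let $k\xi$ be chi-square with $k$ degrees of freedom. The usual estimate $\Pr\{|\xi-1|>x\}\le2e^{-kx^2/8}$, $0<x<1$, shows that $|\xi-1|\le\alpha/16$ with probability at least $1-\eta$. With $h(u)=f_1(u+1/2)$ define

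$$g^\eta_y(u)=\mathbb E\,h\big(\xi u+2y(1-\xi)/\alpha\big),\qquad u\in[-\infty,\infty].$$

**Lemma 1.** *We have $g^\eta_y(u)\le\eta$ for $u\ge3/4$ and $g_y^\eta(u)\ge1-\eta$ for $u\le-3/4$. In particular $g_y^\eta\le4f_1+\eta$. Moreover $\ell=\varphi\circ g_y^\eta$ for a 16-Lipschitz function $\varphi$ with $\varphi(0)=0$ and $\varphi(1)=1$.*

*Proof.* Write $g=g_y^\eta$ and suppose $|\xi-1|\le\alpha/16$. The argument of $h$ is at least $37/64$ if $u\ge3/4$, and at most $-37/64$ if $u\le-3/4$. This gives the first claims.

For $u\in[0,1/4]$ the argument lies in $[-1/8,25/64]$, where $h$ has slope $-1$. As $h$ is nonincreasing, for $0\le u<u'\le1/4$ we get

$$g(u)-g(u')\ge(1-\eta)\tfrac{15}{16}(u'-u)\ge\tfrac1{16}(\ell(u)-\ell(u')).$$

The function $g$ is continuous and nonincreasing. Take $\varphi=\ell\circ g^{-1}$ on $[g(1/4),g(0)]$, and extend it by 0 to the left and by 1 to the right. □

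Fix $\omega_1,\dots,\omega_m$ and write $y_i=y(\omega_i)$. For $v\in[0,\infty]^m$ let $\boldsymbol\ell(v)$ and $\mathbf g^\eta(v)$ be the vectors with coordinates $\ell(u_i)$ and $g^\eta_{y_i}(u_i)$, where $u_i=y_i(1-v_i)/\alpha$. Let $v|A$ equal $v$ on $A$ and $\infty$ elsewhere, and put $o_i=(1+y_i)/2$. By Lemma 1,

$$v_i>2\quad\Longrightarrow\quad\boldsymbol\ell(v)_i=o_i\ \text{ and }\ |\mathbf g^\eta(v)_i-o_i|\le\eta.\tag{3}$$

If $v_i=\infty$ then $\mathbf g^\eta(v)_i=o_i$ exactly.

**Lemma 2.** *For $n=1,\dots,N$ let $V_n$ be $B$-simple on $A_n$, and let $\mathcal V=\bigcup_n\{v|A_n:v\in V_n\}$. For $\beta\in\{0,1\}^m$ and $\lambda>0$,*

$$\mathbb E_\sigma\exp\sup_{v\in\mathcal V}\Big[\lambda\langle\sigma,\mathbf g^\eta(v)-\beta\rangle-\frac{\lambda^2}2\|\mathbf g^\eta(v)-\beta\|_1\Big]\le Ne^{k(\eta)B}.$$

*The same holds with the first term in the bracket replaced by $\frac\lambda{16}\langle\sigma,\boldsymbol\ell(v)-\beta\rangle$.*

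*Proof.* By summing over $n$ it suffices to treat one pair $(V,A)$. For $X=(X^1,\dots,X^k)\in(\mathbb R^A)^k$ put

$$h_i(X)=h\Big(\frac{y_i}\alpha\Big(2-\frac1k\sum_{l=1}^k(X_i^l)^2\Big)\Big)\quad(i\in A),\qquad h_i(X)=o_i\quad(i\notin A).$$

Under $\nu_v^{\otimes k}$ the average of the squares has the law of $(1+v_i)\xi$. Hence $h_i$ has mean $\mathbf g^\eta(v|A)_i$. Let

$$\Phi=\lambda\sum_i\sigma_i(h_i-\beta_i)-\frac{\lambda^2}2\sum_i|h_i-\beta_i|.$$

Since $h_i\in[0,1]$ and $\beta_i\in\{0,1\}$, the function $\Phi$ is affine in the $h_i$. Its mean under $\nu_v^{\otimes k}$ is therefore the bracket in the statement, evaluated at $v|A$. By the variational formula for relative entropy, this mean is at most $kB+\ln\int e^\Phi d\nu_*^{\otimes k}$, for every $v\in V$. Finally $\mathbb E_\sigma e^\Phi\le1$ for every $X$, because $\cosh x\le e^{x^2/2}$ and $(h_i-\beta_i)^2\le|h_i-\beta_i|$.

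The second statement follows from (1), with $\Psi(x)=e^{\lambda x}$ and $\varphi_i(x)=(\varphi(x+\beta_i)-\beta_i)/16$, where $\varphi$ is given by Lemma 1 for $y=y_i$. □

For a bounded random variable $X$ write $M_\mu[X]=\mu^{-1}\ln\mathbb Ee^{\mu X}$. Conditional expectations do not increase $M_\mu$. By the inequalities of Hölder and Jensen,

$$M_\mu\Big[\sum_jX_j\Big]\le\sum_jM_{\mu_j}[X_j]\quad\text{if}\quad\frac1\mu\ge\sum_j\frac1{\mu_j}.\tag{4}$$

A union bound over all the sets $J$ in Definition 2 would cost a term $q\ln(em/q)$. The next lemma avoids this by selecting $J$ from random subsamples of increasing size.

**Lemma 3.** *Under the assumptions of Theorem 3, fix the sample, $\eta\in(0,1/2]$ and $\lambda>0$. Put*

$$U=\sup_\theta\big[\langle\sigma,\boldsymbol\ell(v_\theta)\rangle-8\lambda\|\mathbf g^\eta(v_\theta)\|_1\big],\qquad U'=\sup_\theta\big[\langle\sigma,\mathbf g^\eta(v_\theta)\rangle-\tfrac12\|\mathbf g^\eta(v_\theta)\|_1\big].$$

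*Then $M_{\lambda/32}[U]\lesssim D_0\ln(1/\eta)/\lambda+\lambda\eta m$ and $M_1[U']\lesssim D_0\ln(1/\eta)+\eta m$.*

*Proof.* Let $E$ contain each index independently with probability $p$. Suppose $i\in I_\theta\setminus A_{J_\theta(E)}$. Property 2 gives $i\notin E$, and properties 2 and 3 together give $i\in J_\theta(E\cup\{i\})$. The last event has probability $\Pr\{i\in J_\theta(E)\}/p$. Summing over $i$,

$$\mathbb E\,|I_\theta\setminus A_{J_\theta(E)}|\le q/p.\tag{5}$$

For $p=1$ the set on the left is empty.

Put $\eta_j=4^{-j}\eta$, $\lambda_j=2^j\lambda$ and $p_j=\min\{1,q/(\eta_jm)\}$, where $j$ runs from 0 to the first index with $p_j=1$. Let $E_j$ be independent random sets with these inclusion probabilities, independent of $\sigma$. The number $N_j$ of subsets of $E_j$ with at most $q$ elements satisfies

$$\mathbb EN_j\le\eta_j^{-q}\,\mathbb E\sum_{J\subseteq E_j}\eta_j^{|J|}=\eta_j^{-q}(1+p_j\eta_j)^m\le(e/\eta_j)^q.\tag{6}$$

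For each $\theta$ write $A^j=A_{J_\theta(E_j)}$ and $v_\theta^j=v_\theta|(A^j\setminus\bigcup_{l<j}A^l)$. Put $\beta^0=0$ and $\beta^j=o$ for $j\ge1$. The sets $A^j$ cover $I_\theta$, so (3) gives

$$\boldsymbol\ell(v_\theta)=\sum_j\big(\boldsymbol\ell(v_\theta^j)-\beta^j\big).\tag{7}$$

By (5) we have $\mathbb E|I_\theta\setminus A^j|\le\eta_jm$. Together with (3) this yields, for each fixed $\theta$ and $j\ge1$,

$$\mathbb E\|\mathbf g^\eta(v^0_\theta)-\mathbf g^\eta(v_\theta)\|_1\le2\eta m,\qquad\mathbb E\|\mathbf g^{\eta_j}(v_\theta^j)-o\|_1\le(\eta_{j-1}+\eta_j)m=5\eta_jm.\tag{8}$$

Define

$$U_j=\sup_\theta\big[\langle\sigma,\boldsymbol\ell(v_\theta^j)-\beta^j\rangle-8\lambda_j\|\mathbf g^{\eta_j}(v_\theta^j)-\beta^j\|_1\big].$$

Take the inner product of (7) with $\sigma$, average over the $E_j$ using (8), and only then take the supremum over $\theta$. We obtain

$$U\le\mathbb E\Big[\sum_jU_j\,\Big|\,\sigma\Big]+56\lambda\eta m.$$

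Given the random sets, the tuple $(J_\theta(E_0),\dots,J_\theta(E_j))$ takes at most $N_0\cdots N_j$ values. Each value determines a subset of $A^j$ on which $v_\theta^j$ is finite, and the corresponding vectors $v_\theta$ form a $B$-simple set there. Lemma 2 and (6) therefore give

$$M_{\lambda_j/16}[U_j]\le\frac{16}{\lambda_j}\big(k(\eta_j)B+(j+1)q\ln(e/\eta_j)\big)\lesssim\frac{(j+1)^2}{2^j}\cdot\frac{D_0\ln(1/\eta)}\lambda .$$

Since $\sum_j16/\lambda_j\le32/\lambda$, the first claim follows from (4).

For the second claim let $U_0'$ be defined like $U'$, with $v_\theta^0$ in place of $v_\theta$. By (8), $U'\le\mathbb E[U_0'|\sigma]+3\eta m$. Lemma 2 with $\lambda=1$ and $\beta=0$, together with (6), gives $M_1[U'_0]\le k(\eta)B+q\ln(e/\eta)$. □

*Proof of Theorem 3.* Fix $\eta\in(0,1/2]$ and $\lambda\in(0,1]$. Write $\ell_\theta=\ell(u_\theta)$ and $g_\theta=g_y^\eta(u_\theta)$, and let

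$$\Gamma=\sup_\theta\sum_i\big[\mathbb E\ell_\theta-\ell_\theta(\omega_i)-32\lambda g_\theta(\omega_i)\big].$$

Replacing $\mathbb E\ell_\theta$ by $\ell_\theta(\omega_i')$, for an independent second sample, can only increase $M_\mu[\Gamma]$. With $F_\theta=\ell_\theta+16\lambda g_\theta$, the $i$-th summand then reads

$$F_\theta(\omega_i')-F_\theta(\omega_i)-16\lambda\big(g_\theta(\omega_i')+g_\theta(\omega_i)\big).$$

By exchangeability we may multiply the difference $F_\theta(\omega_i')-F_\theta(\omega_i)$ by $\sigma_i$. The supremum is then at most the sum of two variables, each distributed as $U+16\lambda U'$ with a random sample. Since $2(32/\lambda+16\lambda)\le96/\lambda$, inequality (4) and Lemma 3 give

$$M_{\lambda/96}[\Gamma]\le2M_{\lambda/32}[U]+32\lambda M_1[U']\lesssim D_0\ln(1/\eta)/\lambda+\lambda\eta m.$$

Now use Markov's inequality, $1_{\{u\le0\}}\le\ell(u)\le f_1(u)$ and $g_y^\eta\le4f_1+\eta$. For $x>0$, with probability at least $1-e^{-x}$, all $\theta$ satisfy

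$$\rho\{u_\theta\le0\}-\hat F(\theta)\lesssim\lambda\big(\hat F(\theta)+\eta\big)+\frac{D_0\ln(1/\eta)+x}{\lambda m}.\tag{9}$$

For each $n\ge1$ put $b_n=(nD_0+\ln(1/\delta))/m$, and apply (9) with $\eta=2^{-n}$, $x=n+\ln(1/\delta)$ and $\lambda=\min\{1,\sqrt{b_n/\eta}\}$. The failure probabilities sum to less than $\delta$.

Given $\theta$ and $\tau\ge\hat F(\theta)$, choose $n$ with $2^{-n}<\tau\le2^{1-n}$. As $D_0\ge1$, the right side of (9) is at most $C(\sqrt{\tau b_n}+b_n)$. Since $n\lesssim\ln(e/\tau)$, the theorem follows. □

## 5 Positive operators and projections

We will combine Theorem 3 with union bounds by means of the inequalities

$$\Delta(D,\tau,\delta e^{-D})\le2\Delta(D,\tau,\delta),\qquad\Delta(KD,\tau,\delta)\le K\Delta(D,\tau,\delta)\quad(K\ge1).\tag{10}$$

The gain at low thresholds uses only positivity, so we prove it in greater generality. For a positive Hilbert-Schmidt operator $T$ with eigenvalues $\mu_1\ge\mu_2\ge\dots$ let

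$$D'(T,c,\gamma)=\frac1{\gamma^2}\Big((c^2+\gamma)^2+\sum_l\mu_l\min\{\mu_l,c^2+\gamma\}\Big).$$

**Theorem 4.** *Let $\gamma>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, for all positive Hilbert-Schmidt operators $T$, all $c>0$ and all $\tau\in(0,1]$ with $\tau\ge\hat R_\gamma(T^{1/2},c,S)$,*

$$R(T^{1/2},c,\rho)\le\hat R_\gamma(T^{1/2},c,S)+C\Delta\big(D'(T,c,\gamma),\tau,\delta\big).$$

The sum in $D'$ is at most $\|T\|_{HS}^2$, the quantity which governs Theorem 3 of [16]. For $P\in\mathcal P_d$, $c^2\le1/2$ and $\gamma\le1$ we have $D'(P,c,\gamma)\le10D(d,c,\gamma)$. Theorem 4 thus contains the case $c^2\le1/2$ of Theorem 1.

*Proof.* Fix integers $j\ge0$ and $B\ge1$, and put $\kappa=2^j\gamma$. Consider the pairs $\theta=(T,c)$ with

$$c^2\le\kappa,\qquad1+\sum_l\min\{\mu_l/\kappa,\mu_l^2/\kappa^2\}\le B.$$

Set $v_\theta=(\langle Tz,z\rangle+\kappa-c^2)/\kappa$, $y=r$ and $\alpha=2^{-j}$. Then $u_\theta=r(c^2-\langle Tz,z\rangle)/\gamma$.

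We claim that this class is $B$-simple on $[m]$. Let $T'$ be the compression of $T$ to the span of the $z_i$. By the min-max principle its eigenvalues are dominated by those of $T$. Take independent Gaussians $Y\sim N(0,\mathrm{Id}+2T'/\kappa)$ on this span, $Y_0\sim N(0,1+2(1-c^2/\kappa))$ and $Y_1\sim N(0,1)$. Put

$$X_i=\frac1{\sqrt2}\Big(\langle Y,z_i\rangle+Y_0+\sqrt{1-\|z_i\|^2}\,Y_1\Big).$$

Then $X_i\sim N(0,1+v_\theta(\omega_i))$. Let $\nu_*$ be the law of $X$ when all three Gaussians are standard. For $x\ge0$,

$$\mathrm{KL}\big(N(0,1+2x)\,\|\,N(0,1)\big)=x-\tfrac12\ln(1+2x)\le\min\{x,x^2\}.$$

The claim follows from additivity of relative entropy and the data processing inequality.

Apply Theorem 3 with $D_0=4^jB+1$ and confidence parameter $\delta e^{-B-j}$. These parameters sum to less than $\delta$, and $B+j\le D_0$. Given $(T,c)$, take the least admissible $j$ and then the least admissible $B$. Then $\kappa\le2(c^2+\gamma)$ and $D_0\le9D'(T,c,\gamma)$, so (10) completes the proof. □

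At high thresholds the dissimilar pairs lie in a thin tube around the range of $P$. The next lemma shows that $2d$ sample points from the tube suffice to control the others, however thin the tube is.

**Lemma 4.** *For every $\kappa>0$ the class*

$$v_\theta=\frac{1-\|Pz\|^2+\kappa-s}\kappa,\qquad\theta=(P,s)\in\mathcal P_d\times(0,\kappa],$$

*is $(30d,2d)$-regular.*

*Proof.* Put $w_i=z_i/\sqrt\kappa$, $t_i=(1-\|z_i\|^2)/\kappa$ and $P^\perp=\mathrm{Id}-P$. Then

$$v_\theta(\omega_i)=\|P^\perp w_i\|^2+t_i+(1-s/\kappa),\tag{11}$$

so $\|P^\perp w_i\|^2\le2$ for $i\in I_\theta$. For $J\subseteq[m]$ let $Z_J:\mathbb R^J\to H$ have columns $w_j$, $j\in J$. Define

$$\Lambda_J=\mathrm{Id}+Z_JZ_J^*,\qquad\mathrm{vol}(J)=\det(\mathrm{Id}+Z_J^*Z_J),$$

$$A_J=\{i:\langle\Lambda_J^{-1}w_i,w_i\rangle\le9\},\qquad\Theta_J=\{\theta:J\subseteq I_\theta\}.$$

Let $J_\theta(E)$ maximize $\mathrm{vol}$ among the subsets of $E\cap I_\theta$ of size $\min\{2d,|E\cap I_\theta|\}$, with ties broken by a fixed order on subsets. Properties 1 and 3 are immediate.

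*Property 2.* Let $J=J_\theta(E)$ and $i\in E\cap I_\theta$. If $i\in J$, then $\Lambda_J\ge\mathrm{Id}+w_iw_i^*$, so $\langle\Lambda_J^{-1}w_i,w_i\rangle\le1$. Otherwise $K=J\cup\{i\}$ has $n=2d+1$ elements. Put $L=\mathrm{Id}+Z_K^*Z_K$. By Cramer's rule $(L^{-1})_{jj}=\mathrm{vol}(K\setminus\{j\})/\mathrm{vol}(K)$, which is largest at $j=i$. With the matrix determinant lemma this gives

$$\frac1{1+\langle\Lambda_J^{-1}w_i,w_i\rangle}=\frac{\mathrm{vol}(J)}{\mathrm{vol}(K)}\ge\frac{\operatorname{tr}L^{-1}}n.$$

The kernel of $PZ_K$ has dimension $n'\ge n-d\ge n/2$. An orthonormal basis $(e_l)$ of this kernel satisfies $\sum_l\|Z_Ke_l\|^2\le\|P^\perp Z_K\|^2_{HS}\le2n$. Two applications of the Cauchy-Schwarz inequality give

$$\operatorname{tr}L^{-1}\ge\sum_{l=1}^{n'}\frac1{\langle Le_l,e_l\rangle}\ge\frac{n'^2}{n'+2n}\ge\frac n{10}.$$

Hence $i\in A_J$.

*Simplicity.* Fix $J$ with $|J|\le2d$. For $i\in A_J$ put $\zeta_i=\Lambda_J^{-1}w_i$. Then

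$$w_i=\zeta_i+Z_JZ_J^*\zeta_i,\qquad\|\zeta_i\|^2+\|Z_J^*\zeta_i\|^2=\langle\Lambda_J^{-1}w_i,w_i\rangle\le9.$$

Define vectors, independent of $\theta$, by

$$a_i=\frac{(\zeta_i,Z_J^*\zeta_i,1)}{\sqrt{10}}\in H\oplus\mathbb R^J\oplus\mathbb R,\qquad b_i=(\zeta_i,\sqrt{t_i},0)\in H\oplus\mathbb R^2.$$

For $\theta\in\Theta_J$ define an operator between these two spaces by

$$W(\zeta,\zeta',\zeta'')=\sqrt{10}\,\big(-P\zeta+P^\perp Z_J\zeta',\ 0,\ \sqrt{1-s/\kappa}\,\zeta''\big).$$

Then $\|a_i\|\le1$ and $\|W\|_{HS}^2\le10(d+4d+1)\le60d$. By (11), $v_\theta(\omega_i)=\|Wa_i+b_i\|^2$ for $i\in A_J$.

Let $(e_l)$ now be an orthonormal basis of the span of the $a_i$. Take an isonormal Gaussian process $G$ on $H\oplus\mathbb R^2$, a standard Gaussian vector $Y'$ in this span, and $Y''\sim N(0,1)$, all independent. Put

$$Y=Y'+\sum_lG(We_l)e_l,\qquad X_i=G(b_i)+\langle Y,a_i\rangle+\sqrt{1-\|a_i\|^2}\,Y''.$$

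Then $X_i$ is the sum of $G(Wa_i+b_i)$ and an independent standard Gaussian, so $X_i\sim N(0,1+v_\theta(\omega_i))$.

Let $\nu_*$ be the law of $X$ for $W=0$. The map $(G,Y,Y'')\mapsto X$ does not depend on $W$, and conditionally on $G$ the operator $W$ only shifts the mean of $Y$. The divergence from $\nu_*$ is therefore at most $\frac12\mathbb E\sum_lG(We_l)^2\le30d$. □

*Proof of Theorem 1.* Theorem 4, with $\delta/2$ in place of $\delta$, covers $c^2\le1/2$.

For $d\ge1$ and $j\ge0$ apply Theorem 3 to the class of Lemma 4, with $\kappa=2^j\gamma$, $\alpha=2^{-j}$, $y=-r$ and confidence parameter $\delta e^{-d-j}/2$. These parameters sum to less than $\delta/2$. For $s=1-c^2$ we have $u_\theta=r(c^2-\|Pz\|^2)/\gamma$, and $d+j+\ln2\le D_0\le32d\,4^j$.

Given $c^2>1/2$, take the least $j$ with $\kappa\ge1-c^2$. Then $\kappa\le2(1-c^2+\gamma)$, so $D_0\le256D(d,c,\gamma)$. The theorem follows from (10). □

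## 6 Optimality

We use two facts. First, multinomial counts are negatively associated [11]. The probability that several counts all exceed given levels is thus at most the product of the individual probabilities. Second, if $p,\varepsilon\in(0,1/2]$ and $\varepsilon^2mp\ge3$, the reverse Chernoff bound of Klein and Young [12] gives

$$\Pr\{\mathrm{Bin}(m,p)\le(1-\varepsilon)mp\}\ge e^{-9\varepsilon^2mp}.\tag{12}$$

*Proof of Theorem 2.* Put $s_\pm=\sqrt{c^2\pm\gamma}$ and

$$k=\left\lfloor\Big(\frac{1-s_-}{s_+-s_-}\Big)^2\right\rfloor,\qquad K=d(k-1).$$

The assumption $\gamma\le(1-c^2)/3$ and convexity give $s_+\le\sqrt{(1+s_-^2)/2}\le s_-+(1-s_-)/\sqrt2$. Hence $k\ge2$. Also

$$\tfrac12(1-c^2+\gamma)\le1-s_-\le1-c^2+\gamma,\qquad\gamma/s_+\le s_+-s_-\le2\gamma/s_+ .$$

The number inside the floor therefore lies between $D/(16d)$ and $D/d$. It follows that $D/48\le K\le D$, and in particular $D\ge1$.

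*The projections.* Take orthonormal vectors $e_j$ and $e_{jli}$, for $j\in[d]$, $l\in[k]$ and $i\ge0$. Define unit vectors

$$z_{jli}=\sqrt{s_-}\,e_j+\sqrt{1-s_-}\,e_{jli}.$$

Each is the difference of the two points $\pm z_{jli}/2\in\mathcal X$. We call $(z_{jli})_{i\ge0}$ the *group* $(j,l)$. Select one element $i(j,l)$ from every group, and let $P$ project onto the span of the $d$ orthonormal vectors

$$\sqrt{s_-}\,e_j+\sqrt{(1-s_-)/k}\,\sum_{l=1}^ke_{j,l,i(j,l)}.$$

Then $\|Pz\|=s_-$ for unselected elements, and $\|Pz\|=s_-+(1-s_-)/\sqrt k\ge s_+$ for selected ones.

*The distributions.* Choose $K'\le K$, $n\geq1$ and $p$ with $K'np\le1/3$. In $K'$ of the groups with $l<k$, give each of the elements $1,\dots,n$ the label $+1$ and mass $p$. Call these elements *ordinary*. In group $(1,k)$, give element 0 the label $-1$ and mass $1/3$. Give element 1 of that group the label $+1$ and the remaining mass, which is at least $1/3$. We select element 0 in every group unless stated otherwise.

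Suppose $P$ selects $N$ ordinary elements. Then $\hat R_\gamma(P,c,S)$ is their total empirical mass. A threshold strictly between the two values of $\|Pz\|$ has risk $Np\le1/3$. Any other threshold errs on one of the two heavy elements of group $(1,k)$. Hence $R(P,\rho)\ge Np$.

Call an ordinary element *light* if it occurs at most $(1-\varepsilon)mp$ times in $S$. In each group containing a light element, select one. Then $\hat R_\gamma\le(1-\varepsilon)Np$, and the *gap* $R(P,\rho)-\hat R_\gamma$ is at least $\varepsilon Np$. We use this in two ways.

(A) Suppose an element is light with probability at least $\delta$. Take $K'=n=1$. With probability at least $\delta$, the gap is at least $\varepsilon p$ and $\hat R_\gamma\le(1-\varepsilon)p$.

(B) Suppose an element is light with probability at least $1/n$. Take $K'=K$. By negative association a group has no light element with probability at most $1/e$. By Markov's inequality, $N\ge K/2$ with probability at least $1-2/e>\delta$. The gap is then at least $\varepsilon Kp/2$, and $\hat R_\gamma\le(1-\varepsilon)Kp$.

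*The four terms.* Put

$$t_1=\frac{D\ln(em/D)}m,\qquad t_2=\frac{\ln(1/\delta)}m,\qquad t_3=\sqrt{\frac{aD\ln(e/a)}m},\qquad t_4=\sqrt{\frac{a\ln(1/\delta)}m}.$$

If $a<D/m$ then $\Delta(D,\tau,\delta)\le2(t_1+t_2)$. Otherwise $\Delta(D,\tau,\delta)\le t_1+t_2+t_3+t_4$. It suffices to obtain, for each relevant term $t$, a gap $\gtrsim\min\{1,t\}$ with $\hat R_\gamma\le a$, and then to use the distribution belonging to the largest term. For $t_3$ and $t_4$ we may assume $a\ge D/m$.

For $t_1$ let $x=em/K$, $n=\lceil\sqrt x\rceil$, $p=\ln x/(20m)$ and $\varepsilon=1$. Then $Knp\le e/10<1/3$ and $(1-p)^m\ge e^{-2pm}\ge1/n$. So (B) gives $\hat R_\gamma=0$ and a gap $\gtrsim t_1$.

For $t_2$ let $p=\min\{1/3,t_2/2\}$ and $\varepsilon=1$. Then $(1-p)^m\ge\delta$, and (A) gives $\hat R_\gamma=0$ and a gap of at least $p$.

For $t_3$ let $n=\lceil e^{27}/a\rceil$, $p=a/(6e^{27}K)$ and $\varepsilon^2=\ln n/(9mp)$. Then $Knp\le1/3$ and $\varepsilon^2mp\ge3$. If $\varepsilon\le1/2$, then (12) and (B) give $\hat R_\gamma\le a$ and a gap $\gtrsim t_3$. If $\varepsilon>1/2$, then $a\lesssim D\ln(e/a)/m\le t_1$. In that case $t_3\lesssim t_1$, which has been dealt with.

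For $t_4$, if $\ln(1/\delta)<27$ then $t_4\lesssim t_3$. Otherwise let $p=a/3$ and $\varepsilon^2=\ln(1/\delta)/(9mp)$. If $\varepsilon\le1/2$, then (12) and (A) give $\hat R_\gamma\le a$ and a gap $\gtrsim t_4$. If $\varepsilon>1/2$, then $a\lesssim t_2$ and so $t_4\lesssim t_2$. □

The construction also limits other learning methods. Every labelling of the $K\ge D/48$ vectors $z_{jl1}$, $l<k$, is realized with margin $\gamma$ at threshold $c$ by some $P\in\mathcal P_d$. By the classical lower bound for shattered sets ([6], chapter 14), any learner with $m\ge D$ examples has, for some $\rho$, an expected risk exceeding the best expected margin error in $\mathcal P_d$ by at least $C^{-1}\sqrt{D/m}$. By Theorem 1, minimizing $\hat R_\gamma(P,c,S)$ over $P$ attains this rate.
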